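# ONE INEQUALITY FOR THE LARGE-SAMPLE THEORY OF MINIMUM L2 ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort (1994) found that the minimum weighted L2 estimator is strongly consistent, has an explicit influence function, and is asymptotically normal, whether or not the parametric model is correct. This note derives all three statements from one elementary inequality. The device is to apply the law of large numbers to the Taylor remainder divided by $|\theta-\theta_0|^2$, over the whole parameter set. This removes the separate consistency proof, the random Hessian at intermediate points, and the implicit function theorem. Estimated weights, robust Kullback–Leibler fitting and the normal model are also treated, and a misprint in the variance formula is corrected.

**1. The estimator and the theorem.** Consider independent observations $X_1,X_2,\ldots$ with distribution $F$ and density $f$, on a sample space of any dimension. Write $F_n$ for the empirical distribution and $Ga$ for $\int a\,{\rm d}G$. Given densities $f_\theta$, $\theta\in\Theta\subset\mathbb R^p$, and a weight function $w\ge0$, put

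$$Q(G,\theta)=\int wf_\theta^2\,{\rm d}x-2G(wf_\theta).\tag{1.1}$$

Let $T(G)$ be any minimiser over $\Theta$. The estimator is $\hat\theta=T(F_n)$, chosen measurably. Its target $\theta_0=T(F)$ gives the best weighted L2 approximation to $f$.

Dots denote derivatives in $\theta$, the subscript 0 means evaluation at $\theta_0$, and $|\cdot|$ is the Euclidean or operator norm. In terms of the score $u_\theta$ and its derivative $u_\theta^*$, we have $\dot f_\theta=f_\theta u_\theta$ and $\ddot f_\theta=f_\theta(u_\theta u_\theta'+u_\theta^*)$. Define

$$a=w\dot f_0,\qquad A=w\ddot f_0,\qquad \xi_0=Fa,\qquad V_n=F_na-\xi_0,$$

$$M=F(aa')-\xi_0\xi_0',\qquad J=\int w\dot f_0\dot f_0'\,{\rm d}x-\int w\ddot f_0\,(f-f_0)\,{\rm d}x.\tag{1.2}$$

Hjort (1994) asks for a regular family without listing conditions. We use the customary ones.

- **(A)** $\Theta$ is compact, and $\theta_0$ is an interior point and the only minimiser of $Q(F,\cdot)$.
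- **(B)** For each $x$, $f_\theta(x)$ is continuous on $\Theta$ and twice differentiable on a fixed ball $|\theta-\theta_0|\le\rho$. There is an $F$-integrable $B(x)$ bounding $wf_\theta$ on $\Theta$ and $|w\ddot f_\theta|$ on the ball, and $F|a|^2<\infty$.
- **(C)** $\int wf_\theta^2\,{\rm d}x$ is finite and can be differentiated twice under the integral sign at $\theta_0$, and $J$ is nonsingular.

Non-compact $\Theta$ is dealt with in Sections 4.1 and 6.1.

**Theorem.** *Under (A)–(C), with probability one,*

$$\hat\theta\to\theta_0\quad\text{and}\quad\hat\theta-\theta_0=J^{-1}V_n+o(|V_n|).\tag{1.3}$$

*The influence function exists at every $x$, and is*

$$\lim_{\lambda\downarrow0}\frac{T((1-\lambda)F+\lambda\delta_x)-\theta_0}{\lambda}=J^{-1}\{w(x)f_0(x)u_0(x)-\xi_0\}.\tag{1.4}$$

*Finally,*

$$\sqrt n(\hat\theta-\theta_0)\to_d{\cal N}\{0,J^{-1}MJ^{-1}\}.\tag{1.5}$$

This is the result of Sections 2–3 of Hjort (1994), where a Taylor argument is sketched. One factor in his $J$ is corrected here; see Section 6.2. For $w=1$, consistency and the limit law are covered by Basu, Harris, Hjort and Jones (1998). They are also covered by Juárez and Schucany (2006), who invoke Theorems 5.14 and 5.23 of van der Vaart (1998).

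The simplest complete proof I know is the textbook one, which has three stages. Consistency comes from a uniform law of large numbers for the criterion. The limit law comes from a mean value expansion of the estimating equation, a second uniform law for the Hessian, and inversion of a random matrix. For these two stages see Newey and McFadden (1994, Sections 2–3). The influence function then needs continuity of $T$ under contamination and the implicit function theorem.

Below, one uniform law and one inequality replace the three stages. The saving is in the theorem as a whole: if consistency is granted and only (1.5) is wanted, the classical argument is of similar length.

The ingredients are old. The uniform law is that of Jennrich (1969), and is reproved here. The two comparisons in Section 2 are in the tradition of Chernoff (1954), Pollard (1985) and Sherman (1993), who use them near $\theta_0$ once consistency is known. Pollard also works with a normalised remainder, of first order. Hjort and Pollard (1993) avoid the consistency step through convexity, which (1.1) generally lacks. Kuchibhotla (2018) obtains deterministic inequalities for a local root from a fixed point theorem. What I have not seen elsewhere is the use of the normalised second-order remainder on all of $\Theta$, which lets the local argument handle the global minimiser of a non-convex criterion.

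The whole proof is in Sections 2 and 3. The later sections give extensions and an example.

**2. A global inequality.** Write $t=\theta-\theta_0$, and define $r_\theta(x)$ by $r_{\theta_0}=0$ and

$$wf_\theta=wf_0+t'a+\tfrac12t'At+|t|^2r_\theta.\tag{2.1}$$

Then $r_\theta(x)$ is continuous on all of $\Theta$; at $\theta_0$ this is Taylor's theorem. It also has an integrable bound, since $|r_\theta|\le B$ on the ball and $|r_\theta|\le 2B/\rho^2+|a|/\rho+B$ outside it.

Let $D(\theta)=Q(F,\theta)-Q(F,\theta_0)$. Dominated convergence gives $Fr_\theta\to0$ as $t\to0$, so (2.1) and (C) yield

$$D(\theta)=2t'\Bigl(\int af_0\,{\rm d}x-\xi_0\Bigr)+t'Jt+o(|t|^2).$$

Since $\theta_0$ is an interior minimum, the linear term vanishes and the nonsingular $J$ is positive definite. By Fatou's lemma and dominated convergence, $Q(G,\cdot)$ is lower semicontinuous for each $G$ used below. Hence minimisers exist, and by (A) the function $D$ is bounded away from zero outside any neighbourhood of $\theta_0$. As $\Theta$ is bounded, there is a $c>0$ such that

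$$D(\theta)\ge c|t|^2\ \text{ on }\Theta,\qquad D(\theta)=t'Jt+o(|t|^2)\ \text{ as }t\to0.\tag{2.2}$$

For another distribution $G$, put

$$v=(G-F)a,\qquad \varepsilon=|(G-F)A|+2\sup_{\theta\in\Theta}|(G-F)r_\theta|.$$

Integrating (2.1) against $G-F$ gives the inequality of the title:

$$\bigl|Q(G,\theta)-Q(G,\theta_0)-D(\theta)+2t'v\bigr|\le\varepsilon|t|^2\qquad\text{for all }\theta\in\Theta.\tag{2.3}$$

Now let $G$ vary so that $v\to0$ and $\varepsilon\to0$, and take $t=T(G)-\theta_0$. We compare the minimiser with two other points.

First, it does at least as well as $\theta_0$. By (2.2) and (2.3),

$$(c-\varepsilon)|t|^2\le2|t|\,|v|,$$

so $t=O(|v|)$. This gives consistency and the rate together.

Second, it does at least as well as $\theta_0+s$, where $s=J^{-1}v$; this point eventually lies in $\Theta$. Both $s$ and $t$ are $O(|v|)$, so (2.2) and (2.3) give

$$0\ge(t'Jt-2t'v)-(s'Js-2s'v)+o(|v|^2)=(t-s)'J(t-s)+o(|v|^2).$$

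Therefore, for any choice of minimisers,

$$T(G)-\theta_0=J^{-1}v+o(|v|)\qquad\text{as }v\to0,\ \varepsilon\to0.\tag{2.4}$$

**3. Influence function and limit distribution.** Take $G=(1-\lambda)F+\lambda\delta_x$. Then $G-F=\lambda(\delta_x-F)$, so $v=\lambda\{a(x)-\xi_0\}$ and $\varepsilon$ is a finite constant times $\lambda$. Dividing (2.4) by $\lambda$ proves (1.4).

Next take $G=F_n$. By the strong law, $v=V_n\to0$ and $(F_n-F)A\to0$ almost surely. For the remaining part of $\varepsilon$, let

$$\omega_k(x)=\sup\{|r_{\theta_1}(x)-r_{\theta_2}(x)|\colon|\theta_1-\theta_2|<1/k\}.$$

This is measurable, since a countable dense set of pairs gives the same supremum. Uniform continuity and dominated convergence give $F\omega_k\to0$. Choose a finite $S_k\subset\Theta$ at distance less than $1/k$ from every point of $\Theta$. Then

$$\sup_{\theta\in\Theta}|(F_n-F)r_\theta|\le\max_{\theta\in S_k}|(F_n-F)r_\theta|+F_n\omega_k+F\omega_k.$$

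Almost surely the right side tends to $2F\omega_k$ for every $k$, so $\varepsilon\to0$. Now (2.4) gives (1.3). The central limit theorem gives $\sqrt nV_n\to_d{\cal N}\{0,M\}$, and (1.5) follows. ∎

**4. Other versions of the estimator.**

*4.1. Non-compact parameter sets.* Suppose (A)–(C) hold on a compact $\Theta_1\subset\Theta$. A minimiser over $\Theta$ that lies in $\Theta_1$ is also a minimiser over $\Theta_1$. So (1.3) and (1.4) hold whenever the minimisers in question eventually lie in $\Theta_1$, and (1.5) holds whenever $\Pr\{\hat\theta\in\Theta_1\}\to1$. These provisos are also necessary, since the conclusions imply them. For an estimator already known to be consistent, $\Theta_1$ can be a small ball.

*4.2. Roots of the estimating equation.* One may instead define the estimator by $\dot Q(F_n,\theta)=0$. This equation can have roots far from $\theta_0$, but consistent roots are covered by the usual argument.

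On the ball, write $w\dot f_\theta=a+At+|t|\tilde r_\theta$, with $\tilde r_{\theta_0}=0$. Then $\tilde r_\theta$ is continuous and bounded by $2B$, so the uniform law of Section 3 applies to it. Together with (C) this gives, almost surely,

$$\tfrac12\dot Q(F_n,\theta)=Jt-V_n+o(|t|)\qquad\text{as }n\to\infty,\ t\to0.$$

Hence strongly consistent roots satisfy (1.3), and roots consistent in probability satisfy (1.5).

*4.3. Estimated weights.* Let the weight be $w_{\hat\eta}$, where $\hat\eta=\eta_0+O_p(n^{-1/2})$ is finite-dimensional. Assume (A)–(C) for $w=w_{\eta_0}$. For $\eta$ in a closed ball around $\eta_0$, assume that the smoothness and domination requirements on $w_\eta f_\theta$ and $\int w_\eta f_\theta^2\,{\rm d}x$ hold in the pair $(\theta,\eta)$, and that the integral is jointly continuous. Write $Q_\eta$ for the criterion with weight $w_\eta$, and put

$$z=\eta-\eta_0,\qquad C=\int\dot f_0\,\Bigl(\frac{\partial w_\eta}{\partial\eta}\Bigr)'_{\eta_0}(f-f_0)\,{\rm d}x.$$

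As $z\to0$ we have, uniformly in $\theta$,

$$Q_\eta(F,\theta)-Q_\eta(F,\theta_0)=D(\theta)-2t'Cz+o(1)(|t|^2+|z|^2).$$

For small $t$ this is the second-order expansion in the pair. For $t$ bounded away from zero it follows from uniform continuity.

Neither (2.3) nor the proof that $\varepsilon\to0$ used the minimality of $\theta_0$, so both apply to the pair. Using them at $(\theta,\hat\eta)$ and $(\theta_0,\hat\eta)$, with $z=\hat\eta-\eta_0$, gives uniformly in $\theta$

$$Q_{\hat\eta}(F_n,\theta)-Q_{\hat\eta}(F_n,\theta_0)=D(\theta)-2t'(V_n+Cz)+o_p(1)(|t|^2+n^{-1}).$$

The first comparison of Section 2 now gives $\hat\theta-\theta_0=O_p(n^{-1/2})$, and the second gives

$$\hat\theta-\theta_0=J^{-1}\{V_n+C(\hat\eta-\eta_0)\}+o_p(n^{-1/2}).\tag{4.1}$$

Thus (1.5) holds with the limiting weight when $C=0$, and in particular under the model. This supplies conditions for a remark in Section 4 of Hjort (1994). When $C\ne0$, the extra term is the familiar two-step correction (Newey and McFadden, 1994, Section 6).

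**5. The Kullback–Leibler criterion.** Let $K(x)=K_h(x-x_0)\ge0$ be a fixed kernel weight. Hjort's second estimator minimises

$$2\int Kf_\theta\,{\rm d}x-2F_n(K\log f_\theta).$$

This has the form (1.1), with $K\log f_\theta$ in place of $wf_\theta$ and $2\int Kf_\theta\,{\rm d}x$ as the first term. Impose (A)–(C) on these two functions, with $B$ bounding $|K\log f_\theta|$. Sections 2 and 3 then apply with $a=Ku_0$ and $A=Ku_0^*$. The estimator is strongly consistent for its own target $\theta_0$, has influence function $J_h^{-1}\{K(x)u_0(x)-F(Ku_0)\}$, and has limiting covariance $J_h^{-1}M_hJ_h^{-1}$, where

$$J_h=\int Ku_0u_0'f_0\,{\rm d}x-\int Ku_0^*(f-f_0)\,{\rm d}x,\qquad M_h={\rm VAR}_f\{K(X)u_0(X)\}.$$

**6. Fitting a normal density.**

*6.1. The full parameter range.* Let $f_\theta$ be the normal $(\mu,\sigma^2)$ density and $w(x)=\exp(\tfrac12\delta x^2)$, with $\delta\ge0$. This covers the constant weight and, in standard units, the limiting form of Hjort's increasing weight. Assume that $\int wf^2\,{\rm d}x$ and $F\sqrt w$ are finite. The parameter set is $\{\sigma>0,\ \delta\sigma^2<2\}$, on which $N(\theta)=\int wf_\theta^2\,{\rm d}x$ is finite. We check the proviso of Section 4.1 with a Kolmogorov-type distance, in the manner of Boos and Serfling (1980). Let

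$$\Delta(G)=\sup_I|(G-F)(\sqrt w\,1_I)|,$$

where $I$ runs over intervals.

The function $k_\theta=\sqrt wf_\theta$ has the form $m\exp\{-\tfrac12b(x-x_*)^2\}$, where $b=\sigma^{-2}-\delta/2$ and $m\ge k_\theta(\mu)=e^{\delta\mu^2/4}/(\sigma\sqrt{2\pi})$. Hence $N=m^2\sqrt{\pi/b}\ge m/\sqrt2$. The sets $\{k_\theta>y\}$ are intervals, and integrating over $0<y<m$ gives

$$|Q(G,\theta)-Q(F,\theta)|\le2m\Delta(G)\le3\Delta(G)N(\theta).\tag{6.1}$$

For $\Delta(G)\le1/6$ it follows, using Cauchy–Schwarz in the last step, that

$$Q(G,\theta)\ge L(\theta):=\tfrac12N-2F(wf_\theta)\ge\tfrac12N-2\Bigl(N\int wf^2\,{\rm d}x\Bigr)^{1/2}.$$

Let $\theta$ leave every compact subset of the parameter set.

- If $\delta>0$, then $N\to\infty$, so $L\to\infty$.
- If $\delta=0$, then $L\to\infty$ as $\sigma\to0$, while $Ff_\theta\to0$ if $\sigma$ stays away from zero. Thus $\liminf L\ge0$. Moreover $Q(F,(0,\sigma))<0$ for large $\sigma$, since $\sigma Q(F,(0,\sigma))\to1/(2\sqrt\pi)-\sqrt{2/\pi}<0$.

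In both cases there are a compact $\Theta_1$ and a point $\theta_1\in\Theta_1$ with $\inf_{\theta\notin\Theta_1}L(\theta)>Q(F,\theta_1)$. By (6.1), minimisers of $Q(G,\cdot)$ exist and all lie in $\Theta_1$ once $\Delta(G)$ is small. Enlarge $\Theta_1$, if necessary, so that $\theta_0$ is interior.

For contamination, $\Delta=O(\lambda)$. Also $\Delta(F_n)\to0$ almost surely. Indeed, the increasing functions $y\mapsto F_n(\sqrt w\,1_{(-\infty,y]})$ converge at all rationals and at infinity to a bounded continuous limit, and therefore converge uniformly.

On $\Theta_1$, a single Gaussian curve bounds $k_\theta$ and its first two $\theta$-derivatives. This gives the domination and differentiability in (B) and (C). The theorem therefore holds for the unrestricted minimiser whenever $\theta_0$ is unique, $J$ is nonsingular and $M$ is finite. All the assumptions hold when $f$ is standard normal and $\delta<1$: then $f=f_0$, the function $a$ is bounded, and $J$ is a Gram matrix of linearly independent functions.

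*6.2. The formula for $J$.* In the second integral of (1.2), Hjort (1994) prints $f_0^2u_0u_0'+f_0u_0^*$ where differentiation gives $\ddot f_0=f_0u_0u_0'+f_0u_0^*$. For $w=1$, our form agrees with that of Basu et al. (1998).

To see that the difference matters, take $w=1$, let $f_\theta(x)=\phi(x-\theta)$ with $\phi$ the standard normal density, and let $f$ be normal $(0,\tau^2)$. Then $\theta_0=0$ and $J=(2\pi)^{-1/2}(1+\tau^2)^{-3/2}$. As $\tau\to\infty$ this tends to zero, whereas the printed expression tends to $-\int x^2\phi^2(1-\phi)\,{\rm d}x<0$. Under the model the integral in question vanishes, so Hjort's efficiency figures for the minimum L2 method are unaffected.
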